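\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indicator}{\mathds{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\CalE}{\mathcal{E}}

\begin{document}

\title{The sharp logarithmic factor for sampling\\ Barron functions on arbitrary domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
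  We consider the recovery of Fourier-analytic Barron functions of smoothness $\sigma > 0$
  on a Borel set $\Omega \subset [0,1]^d$ from $m$ deterministic samples taken in $\Omega$.
  Let $s_m(\Omega)$ be the optimal worst-case error in $L^p(\Omega)$, where $2 \leq p \leq \infty$.
  For the cube, Voigtlaender showed that this error is $m^{-1/p - \sigma/d}$ up to a power of $\ln m$.
  We determine the logarithmic factor in the bound that holds uniformly over all domains:
  \[
    \sup_{\Omega} s_m(\Omega) \asymp (\ln m)^{\frac{2}{p}} \cdot m^{-\frac{1}{p} - \frac{\sigma}{d}} ,
  \]
  with constants depending only on $\sigma$ and $d$.
  The extremal sets depend on $m$, but one fixed open set attains this order
  for all $m$ up to a factor $(\ln \ln m)^2$.
  For $d \geq 2$, it arises from the cube by an arbitrarily small continuous deformation of one face.
  On the cube itself, the logarithmic factor is at most $(\ln m \cdot \ln \ln m)^{1/p}$.
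  For $2 \leq p < \infty$, the order of the sampling numbers therefore depends on the domain.
\end{abstract}

\noindent
\emph{Key words and phrases.} Sampling numbers; Barron functions; Rough domains;
Riesz products; Information based complexity.

\noindent
2020 \emph{Mathematics subject classification.} 94A20, 41A46, 41A25, 42A55, 42B35.

\section{Introduction}

Barron functions \cite{Barron} are functions whose Fourier transform is integrable
against a polynomial weight.
They are a standard model in the theory of neural networks,
because the rate at which they can be approximated does not deteriorate with the dimension.
Voigtlaender \cite{Voigtlaender} determined how well they can be recovered from point values on a cube.
For $2 \leq p \leq \infty$, he proved that the optimal $L^p$ error from $m \geq 2$ samples satisfies
\begin{equation}
  m^{-\frac{1}{p} - \frac{\sigma}{d}}
  \lesssim s_m
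  \lesssim (\ln m)^{(4 + 8 \frac{\sigma}{d})/p} \cdot m^{-\frac{1}{p} - \frac{\sigma}{d}} .
  \label{eq:Known}
\end{equation}

The definitions in \cite{Voigtlaender} apply to an arbitrary set $\Omega$,
but the proof of the upper bound uses the shape of the cube.
It multiplies by a cutoff in order to reach the trigonometric system,
and it exhausts the cube by rectangles on which such a cutoff is available.
The logarithm enters through compressive sensing.
One may suspect that both the restriction to the cube and the logarithm are due to the method.
This leads to the following question:
\begin{equation}
  \tag{$\ast$}\label{eq:Question}
  \parbox{\dimexpr\linewidth-4em}{%
    What is the best form of the upper bound in \eqref{eq:Known}
    that is valid on every domain $\Omega \subset [0,1]^d$?}
\end{equation}
We answer \eqref{eq:Question} up to constants, for all $d$, $\sigma$ and $2 \leq p \leq \infty$.
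No assumption on the shape of the domain is needed, and the number $4 + 8\sigma/d$ can be replaced by $2$.
It cannot be replaced by anything smaller, even if the constant may depend on the domain
(for $p < \infty$).

\subsection{Barron spaces and sampling numbers on a domain}

Throughout, $d \in \N$, $\sigma \in (0,\infty)$, and $Q := [0,1]^d$.
The set $\Omega \subset Q$ is always a non-empty Borel set.

\begin{definition}
  The space $B^\sigma(\Omega)$ consists of the functions $f : \Omega \to \R$ of the form
  $f(x) = \int_{\R^d} F(\xi) \, e^{2 \pi i \langle x,\xi \rangle} \, d\xi$,
  where $F : \R^d \to \CC$ is measurable and $\int_{\R^d} (1+|\xi|)^\sigma |F(\xi)| \, d\xi < \infty$.
  The norm $\| f \|_{B^\sigma(\Omega)}$ is the infimum of the last integral over all such $F$.
  The \emph{sampling numbers} are
  \[
    s_m \bigl( B^\sigma(\Omega); L^p(\Omega) \bigr)
    := \inf_{x_1,\dots,x_m \in \Omega} \, \inf_{T} \,
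       \sup_{\| f \|_{B^\sigma(\Omega)} \leq 1}
         \| f - T(f(x_1),\dots,f(x_m)) \|_{L^p(\Omega)} ,
  \]
  where $T$ ranges over all maps $\R^m \to L^p(\Omega)$.
\end{definition}

We will use without further mention that $r_m \leq s_m \leq 2 r_m$, where
\[
  r_m := \inf_{x_1,\dots,x_m \in \Omega}
         \sup \bigl\{ \| f \|_{L^p(\Omega)} \colon
                      \| f \|_{B^\sigma(\Omega)} \leq 1, \ f(x_1) = \dots = f(x_m) = 0 \bigr\} .
\]
For the first inequality, note that such an $f$ has the same samples as $-f$.
For the second, let $T$ return any function in the unit ball that matches the data.
Moreover, $s_m$ is non-increasing in $m$, and $s_m \leq 1$ because $\sup |f| \leq \| f \|_{B^\sigma(\Omega)}$.
It is thus enough to prove the estimates below for large $m$,
and the upper bounds may be proved with a constant multiple of $m$ points.

\subsection{Main results}

\begin{theorem}\label{thm:Main}
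  There are constants $c, C > 0$, depending only on $d$ and $\sigma$,
  such that for all $p \in [2,\infty]$ and $m \geq 2$,
  \[
    c \cdot (\ln m)^{\frac{2}{p}} \cdot m^{-\frac{1}{p} - \frac{\sigma}{d}}
    \leq \sup_{\Omega \subset Q} s_m \bigl( B^\sigma(\Omega); L^p(\Omega) \bigr)
    \leq C \cdot (\ln m)^{\frac{2}{p}} \cdot m^{-\frac{1}{p} - \frac{\sigma}{d}} .
  \]
  The lower bound is attained by a finite union of open cubes, which depends only on $m$ and $d$.
  The upper bound remains true if the error is measured in $L^p(\mu)$
  for any Borel probability measure $\mu$ on $\Omega$.
\end{theorem}

The same power of the logarithm occurs on a single domain.

\begin{theorem}\label{thm:Fixed}
  For every $\eta \in (0,1)$ there is a continuous function $\gamma : [0,1] \to [0,\eta]$
  with the following property.
  For all $d$ and $\sigma$ there is $c = c(d,\sigma,\eta) > 0$ such that the open set
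  \[
    \Omega_\gamma := \bigl\{ x \in (0,1)^d \colon x_d > \gamma(x_1) \bigr\}
  \]
  satisfies, for all $p \in [2,\infty]$ and $m \geq 16$,
  \[
    s_m \bigl( B^\sigma(\Omega_\gamma); L^p(\Omega_\gamma) \bigr)
    \geq c \cdot \frac{(\ln m)^{2/p}}{(\ln \ln m)^2} \cdot m^{-\frac{1}{p} - \frac{\sigma}{d}} .
  \]
  Consequently, these sampling numbers equal $(\ln m)^{2/p + o(1)} \cdot m^{-1/p - \sigma/d}$
  as $m \to \infty$.
\end{theorem}

For comparison, we record what our tools give on the cube.

\begin{proposition}\label{prop:Cube}
  There is $C = C(d,\sigma)$ such that for all $p \in [2,\infty]$ and $m \geq 16$,
  \[
    s_m \bigl( B^\sigma(Q); L^p(Q) \bigr)
    \leq C \cdot (\ln m \cdot \ln \ln m)^{\frac{1}{p}} \cdot m^{-\frac{1}{p} - \frac{\sigma}{d}} .
  \]
  For fixed $p \in [2,\infty)$, we also have
  $m^{1/p + \sigma/d} \cdot s_m ( B^\sigma(Q); L^p(Q) ) \to \infty$ as $m \to \infty$.
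\end{proposition}

\begin{remark*}
  1) For $d \geq 2$, the set $\Omega_\gamma$ is the part of the cube above a continuous graph.
  Although it is smaller than the cube, its sampling numbers are larger,
  by a factor of at least $(\ln m)^{1/p - o(1)}$ for $2 \leq p < \infty$.

  \medskip

  2) The lower bounds hold for \emph{every} choice of $m$ points in the domain.
  They also cover adaptive deterministic algorithms:
  apply them to the points that the algorithm queries on the zero function.
  We make no claim about randomized algorithms.

  \medskip

  3) We do not determine the exact logarithmic factor on the cube.
  Nor do we treat the range $p < 2$ or the dependence of the constants on $d$.
\end{remark*}

\subsection{Discussion of related work}

\subsubsection{Results related to upper bounds}

Jahn, Ullrich and Voigtlaender \cite{JUV} turned the use of $\ell^1$-minimization in \cite{Voigtlaender}
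into a general method; see \cite{KriegUllrich} for a survey.
Much of the later work concerns weighted Wiener spaces on the torus,
which in one variable are the periodic version of $B^\sigma$.
In that case, the upper bound of Moeller, Stasyuk and Ullrich \cite{MSU}
has the logarithmic exponent $3(\sigma + 1/p)$,
while the lower bounds from Gelfand numbers \cite{Moeller} contain no logarithm.

Our upper bounds use the relative entropy as a potential, and this technique is not new.
It underlies the exponentiated gradient algorithm of Kivinen and Warmuth \cite{KW},
and Zhang \cite{Zhang} derived covering number bounds from online algorithms of this kind.
Burstein, Iosevich and Krause \cite{BIK} recently used an entropic descent
to prove a restricted isometry bound with two logarithms.
Lemma~\ref{lem:Entropy} is a one-sided estimate in the same spirit, which needs no orthogonality.
The factor in Proposition~\ref{prop:Cube} is familiar from Talagrand's theorem on selecting
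characters \cite{Talagrand}; see also Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{GMPT}.

\subsubsection{Results related to lower bounds}

The lower bounds are the main contribution of this paper.
The closest earlier results concern functions with small Fourier $\ell^1$ norm
that vanish on a prescribed portion of a group of order $N$.
For the Walsh system, an argument of Bourgain (see the appendix of \cite{GMPT})
shows that every choice of that portion loses a factor $(\ln N)^{1/2}$ in $L^2$.
It relies on the many subgroups of $\Z_2^n$.
For the trigonometric system, Siegel \cite{Siegel} obtained the exponent
$\log_2(\pi / \sqrt{8}) \approx 0.151$,
and deduced a gap between Fourier sampling numbers and Gelfand widths of Besov spaces.
B{\l}asiok, Lopatto, Luh, Marcinek and Rao \cite{BLLMR} proved that two logarithms
are needed in the number of measurements for sparse recovery,
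but their result concerns \emph{randomly} chosen rows of the Walsh matrix.

Theorem~\ref{thm:Main} gives the exponent $1$ in $L^2$,
for trigonometric functions and for all point sets.
What makes this possible is the freedom to choose the domain.

\subsection{Proof techniques and structure of the paper}

Section~\ref{sec:Upper} contains the upper bound of Theorem~\ref{thm:Main}.
Piecewise polynomial interpolation accounts for the factor $m^{-\sigma/d}$.
The interpolation error is essentially a convex combination of $m^{O(1)}$ bounded functions,
and the entropy argument handles such combinations.

The lower bounds are proved in Section~\ref{sec:Lower}, by working in a cyclic group $\Z_N$
with $\ln N \asymp \ln m$.
A sum of $k$ bumps in general position has a norm of order $\sqrt{k}$.
A Riesz product has the same $k$ peaks $y_1,\dots,y_k$ and bounded norm,
but it has further peaks at $y_1 - y_2 + y_3$ and at all similar combinations.
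We remove from the domain a set $H$ that contains these further peaks, so that no sample can see them.
The difficulty is that $H$ must be small and must be chosen before the sampling points.
We give two constructions.
\begin{itemize}
  \item For Theorem~\ref{thm:Main}, a construction with ternary digits allows $k \asymp \ln N$.
        Each peak is then replaced by an arithmetic progression of length $\asymp \ln N$ that avoids the samples.
        To make such progressions available, we also delete a random half of the domain.

  \item For Theorem~\ref{thm:Fixed}, deletions are needed at every scale, so their densities must be summable.
        We use residues modulo many primes, and replace the progressions by a second Riesz product.
        This costs a power of $\ln \ln N$.
\end{itemize}
Proposition~\ref{prop:Cube} is proved in Appendix~\ref{sec:Appendix}.

\subsection{Notation}

We write $e(t) := e^{2 \pi i t}$, $e_\xi(x) := e(\langle x,\xi \rangle)$,
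$\widehat{g}(\xi) := \int g \, \overline{e_\xi} \, dx$, and $\Z_N := \Z / N\Z$.
Lebesgue measure is denoted by $\vol$.
Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $\sigma$.
For probability vectors $\lambda, q$ with all $q_i > 0$, we put
$\KL(\lambda \| q) := \sum_i \lambda_i \ln (\lambda_i / q_i) \geq 0$.
Finally, we fix a real-valued $\varphi \in C_c^\infty((0,1))$ with $\varphi \equiv 1$ on
$[\frac{1}{4}, \frac{3}{4}]$, and set $\Phi(x) := \varphi(x_1) \cdots \varphi(x_d)$.

\section{Upper bounds}\label{sec:Upper}

\subsection{Convex combinations of bounded functions}

\begin{lemma}\label{lem:Entropy}
  Let $\mu$ be a probability measure on $\Omega$, let $a_1,\dots,a_D : \Omega \to [-1,1]$ be measurable,
  let $q \in (0,1]^D$ be a probability vector, and let $m \geq 2$.
  Then there are $x_1,\dots,x_m \in \Omega$ with the following property.
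  If $\lambda$ is a probability vector and $g = \sum_i \lambda_i a_i$ satisfies
  $\max_t |g(x_t)| \leq 1/m$, then
  \[
    \| g \|_{L^2(\mu)}^2 \leq C \cdot \bigl( 1 + \KL(\lambda \| q) \bigr) \cdot \frac{\ln (mD)}{m} .
  \]
  Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
  The vector $(\int a_i a_j \, d\mu)_{i,j} \in \R^{D^2}$ lies in the convex hull
  of the vectors $(a_i(x) a_j(x))_{i,j}$, $x \in \Omega$.
  By Carath\'eodory's theorem, we may therefore assume that $\mu$ is carried by a set $Z \subset \Omega$
  with $|Z| \leq D^2 + 1$.

  \medskip\noindent
  \textbf{Step~1 (Choosing the points):}
  Let $J := \lfloor \log_2 m \rfloor$.
  Consider the alphabet $Z \times \{ \pm 2^{-1},\dots,\pm 2^{-J} \}$, which has $B := 2J|Z|$ letters.
  For a word $w = ((z_1,\theta_1),\dots,(z_\ell,\theta_\ell))$ of length $|w| = \ell \geq 0$,
  let $q^w$ be the probability vector with $q_i^w$ proportional to
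  $q_i \exp ( \sum_t \theta_t \, a_i(z_t) )$.
  Put $g_w := \sum_i q_i^w a_i$ and
  \[
    U(w,j) := \{ z \in Z \colon |g_w(z)| > 2 \cdot 2^{-j} \} \qquad (1 \leq j \leq J).
  \]
  Draw $x_1,\dots,x_m$ independently from $\mu$.
  A fixed set of measure greater than $2(\ell+1) \ln(2B) / m$ is missed with probability
  at most $(2B)^{-2(\ell+1)}$.
  Since $J \sum_{\ell \geq 0} B^\ell (2B)^{-2(\ell+1)} < 1$,
  we can fix points in $Z$ such that for all $w$ and $j$,
  \begin{equation}
    U(w,j) \cap \{ x_1,\dots,x_m \} = \varnothing
    \quad \Longrightarrow \quad
    \mu(U(w,j)) \leq \frac{2 (|w|+1) \ln (2B)}{m} .
    \label{eq:Net}
  \end{equation}

  \noindent
  \textbf{Step~2 (Describing $g$ by short words):}
  Let $w'$ arise from $w$ by appending $(z,\theta)$.
  Hoeffding's lemma gives
  \[
    \KL(\lambda \| q^{w'}) - \KL(\lambda \| q^w)
    = - \theta g(z) + \ln \sum_i q_i^w e^{\theta a_i(z)}
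    \leq - \theta \bigl( g(z) - g_w(z) \bigr) + \frac{\theta^2}{2} .
  \]
  Start with the empty word and run through the stages $j = 1,\dots,J$.
  In stage $j$, as long as some $z \in Z$ has $|g(z) - g_w(z)| > 2^{-j}$,
  append $(z, \pm 2^{-j})$, with the sign of $g(z) - g_w(z)$.
  Each such step lowers the relative entropy by at least $4^{-j}/2$.
  Hence stage $j$ ends after a finite number $k_j$ of steps, and
  \begin{equation}
    \sum_{j=1}^J 4^{-j} k_j \leq 2 \KL(\lambda \| q) .
    \label{eq:Budget}
  \end{equation}
  The word $w_j$ at the end of stage $j$ has length $k_1 + \dots + k_j$,
  and $|g - g_{w_j}| \leq 2^{-j}$ on $Z$.

  \medskip\noindent
  \textbf{Step~3 (Completing the proof):}
  Since $|g(x_t)| \leq 1/m \leq 2^{-j}$, the set $U(w_j,j)$ contains no sampling point.
  It does contain every $z \in Z$ with $|g(z)| > 3 \cdot 2^{-j}$.
  As $|g| \leq 1$, it follows that
  $g^2 \leq 9 \cdot 4^{-J} + 36 \sum_{j=1}^J 4^{-j} \indicator_{U(w_j,j)}$ on $Z$.
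  By \eqref{eq:Net},
  \[
    \| g \|_{L^2(\mu)}^2
    \leq \frac{36}{m^2} + \frac{72 \ln(2B)}{m} \sum_{j=1}^J 4^{-j} (1 + k_1 + \dots + k_j) .
  \]
  The sum is at most $\frac{1}{3} + \frac{8}{3} \KL(\lambda \| q)$ by \eqref{eq:Budget},
  and $\ln (2B)$ is bounded by an absolute multiple of $\ln(mD)$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:Main}}\label{sub:UpperProof}

Since $\vol(\Omega) \leq 1$, it suffices to treat a probability measure $\mu$ on $\Omega$.
Let $m \geq 2$, $n := \lfloor m^{1/d} \rfloor$ and $h := 1/n$.

\medskip\noindent
\textbf{Step~1 (Local interpolation):}
Let $\kappa$ be the dimension of the space of real polynomials on $\R^d$
of degree less than $\lceil \sigma \rceil$.
Partition $Q$ into $n^d$ cubes of side $h$.
For each cube $Q'$ that meets $\Omega$, let $u_1,\dots,u_{\kappa'}$ be a basis of the space of
restrictions of these polynomials to $Q' \cap \Omega$.
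Choose nodes $z_1,\dots,z_{\kappa'} \in Q' \cap \Omega$ for which $|\det (u_i(z_j))|$
is at least half of its supremum, which is positive and finite.
By Cramer's rule, the corresponding Lagrange functions are bounded by $2$ on $Q' \cap \Omega$.

Interpolating on each $Q' \cap \Omega$ separately defines a linear operator $I$.
It uses at most $\kappa m$ nodes, and its norm with respect to the supremum norm on $\Omega$
is at most $2 \kappa$.
On $Q'$, the function $e_\xi$ differs from zero by $1$,
and from a Taylor polynomial of degree less than $\lceil \sigma \rceil$
by at most $(2 \pi \sqrt{d} \, h |\xi|)^{\lceil \sigma \rceil}$.
Since $I$ reproduces such polynomials and $\min \{ 1, t^{\lceil \sigma \rceil} \} \leq t^\sigma$, we get
\[
  \sup_\Omega |e_\xi - I e_\xi| \leq C_0 \, (h |\xi|)^\sigma ,
  \qquad C_0 := (1 + 2\kappa) (2 \pi \sqrt{d})^\sigma .
\]
Therefore the functions
\[
  a_{\xi,\theta}
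  := \frac{\operatorname{Re} \bigl[ e(\theta) \cdot (e_\xi - I e_\xi) \bigr]}{C_0 \, h^\sigma (1+|\xi|)^\sigma}
  \qquad (\xi \in \R^d, \ \theta \in [0,1])
\]
map $\Omega$ to $[-1,1]$, and $a_{0,0} = 0$.

Let $\| f \|_{B^\sigma(\Omega)} \leq 1$, and assume that $f$ vanishes at the nodes.
Choose a representation with $\int (1+|\xi|)^\sigma |F| \, d\xi \leq 2$.
Then $f = f - If = \int F(\xi) (e_\xi - I e_\xi) \, d\xi$.
Taking real parts, we see that $g := f / (2 C_0 h^\sigma)$ is an average of the $a_{\xi,\theta}$
with respect to a probability measure, any unused mass being placed on $a_{0,0}$.
In particular,
\begin{equation}
  \sup_\Omega |f| \leq 2 C_0 h^\sigma \lesssim m^{-\sigma/d} .
  \label{eq:Sup}
\end{equation}

\noindent
\textbf{Step~2 (Reduction to finitely many functions):}
The bound on the norm of $I$ shows that
$\sup_\Omega |a_{\xi,\theta}| \lesssim h^{-\sigma} (1+|\xi|)^{-\sigma}$.
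It also shows that $(\xi,\theta) \mapsto a_{\xi,\theta}$ is Lipschitz with respect to the supremum norm,
with constant $\lesssim h^{-\sigma}$.
Thus, outside a ball of radius polynomial in $m$, all $a_{\xi,\theta}$ are within $1/m$ of $a_{0,0}$,
and inside this ball a grid of polynomial size approximates them to within $1/m$.
We obtain members $a_1,\dots,a_D$ of the family, independent of $f$, with $\ln D \lesssim \ln m$ and
\[
  \sup_\Omega \Big| g - \sum_{i=1}^D \lambda_i a_i \Big| \leq \frac{1}{m}
\]
for some probability vector $\lambda$.

Add to the nodes the $m$ points from Lemma~\ref{lem:Entropy}, applied with $q_i = 1/D$,
so that $\KL(\lambda \| q) \leq \ln D$.
If $f$ vanishes at these points too, then $\| g \|_{L^2(\mu)}^2 \lesssim (\ln m)^2 / m$.
Since $|g| \leq 1$, we conclude for $2 \leq p < \infty$ that
\[
  \| f \|_{L^p(\mu)}
  \leq 2 C_0 h^\sigma \, \| g \|_{L^2(\mu)}^{2/p}
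  \lesssim (\ln m)^{2/p} \cdot m^{-1/p - \sigma/d} .
\]
The case $p = \infty$ is \eqref{eq:Sup}.
We have used at most $(\kappa+1) m$ points.
\hfill$\square$

\section{Lower bounds}\label{sec:Lower}

\subsection{Preparations}

For a function $f$ on a finite abelian group $G$ and a character $\chi$ of $G$, put
\[
  P_f(\chi) := \sum_{x \in G} f(x) \chi(x)
  \qquad \text{and} \qquad
  \| f \|_A := \EE_\chi |P_f(\chi)| ,
\]
where $\EE_\chi$ is the average over all characters.
Equivalently, $\| f \|_A$ is the $\ell^1$ norm of the coefficients in the expansion of $f$ into characters.

We first explain how functions on $\Z_N$ give rise to Barron functions.
Given $h \in (0,1]$ and $N \geq 2$, a \emph{cell} is an open cube $h \cdot (z + (0,1)^d)$ with $z \in \Z^d$.
Its \emph{core} is $h \cdot (z + [\frac{1}{4},\frac{3}{4}]^d)$, and its \emph{label} is $z_1 \bmod N$.
A \emph{row} consists of $2N$ cells that are consecutive in the direction of the first coordinate.
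The next lemma is a variant of \cite[Lemma~3.3]{Voigtlaender}.

\begin{lemma}\label{lem:Transfer}
  Fix a row, and let $f : \Z_N \to \R$ satisfy $\| f \|_A \leq 1$.
  Then there is a real-valued $g \in C_c^\infty(\R^d)$ such that:
  \begin{enumerate}
    \item $\| g \|_{B^\sigma(\Omega)} \lesssim h^{-\sigma}$ for every $\Omega$;
    \item $g$ vanishes outside those cells of the row whose label $j$ satisfies $f(j) \neq 0$;
    \item for each $j \in \Z_N$, the row has a cell with label $j$ on whose core $g \equiv f(j)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let the row begin with the cell indexed by $z$.
  Put $b_j := \varphi(\frac{j}{2N}) f(z_1 + j)$ and
  \[
    g(x) := \sum_{j=0}^{2N-1} b_j \, \Phi \bigl( x/h - z - (j,0,\dots,0) \bigr) .
  \]
  The second property is clear.
  The third holds because $[N/2, 3N/2]$ contains $N$ consecutive integers.

  Let $B(t) := \sum_j b_j \, e(-jt)$.
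  By Poisson summation,
  $\sum_j \varphi(\frac{j}{2N}) e(-jt) = 2N \sum_{l \in \Z} \widehat{\varphi}(2N(t+l))$,
  and this function has norm at most $\| \widehat{\varphi} \|_{L^1(\R)}$ in $L^1([0,1])$.
  Expanding $f$ into characters writes $B$ as a combination of translates of this function,
  with coefficients of $\ell^1$ norm $\| f \|_A$.
  Thus $\| B \|_{L^1([0,1])} \leq \| \widehat{\varphi} \|_{L^1(\R)}$.
  Since $|\widehat{g}(\xi)| = h^d |\widehat{\Phi}(h\xi)| \, |B(h \xi_1)|$, we get
  \[
    \int_{\R^d} (1+|\xi|)^\sigma |\widehat{g}(\xi)| \, d\xi
    \leq h^{-\sigma} \int_{\R^d} (1+|\zeta|)^\sigma |\widehat{\Phi}(\zeta)| \, |B(\zeta_1)| \, d\zeta
    \lesssim h^{-\sigma} .
  \]
  The last step uses that $B$ is periodic and that $\widehat{\Phi}$ decays rapidly.
\end{proof}

Next, let $L = 2\ell - 1$ be odd, and write $T(t,v) := \{ t + iv \colon 0 \leq i < L \}$ for $t,v \in G$.
Suppose that $|T(0,v)| = L$.
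With $V := \{ 0,v,\dots,(\ell-1)v \}$, define the tent function
$\tau_v := \ell^{-1} \indicator_V \ast \indicator_V$.
Its value at $iv$ is $\min \{ i+1, L-i \} / \ell$ for $0 \leq i < L$, and it vanishes outside $T(0,v)$.
Together with Parseval's identity, this gives
\begin{equation}
  \| \tau_v \|_A = 1 ,
  \qquad
  \tau_v \geq \tfrac{1}{8} \ \text{ at all but at most $L/4$ points of } T(0,v) .
  \label{eq:Tent}
\end{equation}

We now come to the notion on which both constructions are based.

\begin{definition}
  Let $\CalE_k$ be the set of all $\eps \in \{ -1,0,1 \}^k$ with $\sum_j \eps_j = 1$
  that have at least one negative entry.
  For $y \in G^k$, write $\eps \cdot y := \sum_j \eps_j y_j$.
  We say that $y$ is \emph{masked by} $H \subset G$ if
  \[
    y_1,\dots,y_k \notin H
    \qquad \text{and} \qquad
    \eps \cdot y \in H \quad \text{for all } \eps \in \CalE_k .
  \]
\end{definition}

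The following lemma extracts one homogeneous part of a Riesz product.
This is a classical device in the theory of Sidon sets; see \cite{Drury}.

\begin{lemma}\label{lem:Mask}
  Let $G, G'$ be finite abelian groups, let $k \geq 3$, and let $y \in G^k$ be masked by $H$.
  Then $y_1,\dots,y_k$ are distinct.
  Moreover, for all $u : G' \to \R$ and $t \in (G')^k$ there is $f : G \times G' \to \R$
  with $\| f \|_A \leq \| u \|_A$ and
  \[
    f(y_j, \bullet) = \tfrac{1}{2} \, u(\bullet - t_j) \quad (1 \leq j \leq k),
    \qquad
    f(x, \bullet) = 0 \quad \text{for } x \notin H \cup \{ y_1,\dots,y_k \} .
  \]
\end{lemma}

\begin{proof}
  If $y_a = y_b$ with $a \neq b$, then any third index $c$ gives $y_c = y_a - y_b + y_c \in H$,
  which is false.
  So the entries are distinct.
  We claim that for $\eps \in \{ -1,0,1 \}^k$,
  \begin{equation}
    \textstyle \sum_j \eps_j = 0 \ \text{ and } \ \eps \cdot y = 0
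    \quad \Longrightarrow \quad \eps = 0 .
    \label{eq:Dissociate}
  \end{equation}
  A counterexample with just one negative entry would contradict distinctness.
  If there are at least two negative entries, replace one of them, say $\eps_a$, by zero.
  This yields $\eps' \in \CalE_k$ with $\eps' \cdot y = y_a \notin H$, again a contradiction.

  Define
  \[
    f(x,x') := \sum_{\eps \in \{-1,0,1\}^k, \ \sum_j \eps_j = 1}
                 2^{-\| \eps \|_{\ell^1}} \, \indicator_{x = \eps \cdot y} \; u(x' - \eps \cdot t) .
  \]
  For $x \notin H$, only the unit vectors $\eps$ can contribute, so $f$ has the stated values.
  For characters $\chi$ of $G$ and $\chi'$ of $G'$, consider the non-negative function
  \begin{align*}
    R(\theta,\chi,\chi')
    &:= \prod_{j=1}^k \Big( 1 + \operatorname{Re} \big[ e(\theta) \chi(y_j) \chi'(t_j) \big] \Big) \\
    &\phantom{:}= \sum_{\eps \in \{-1,0,1\}^k} 2^{-\| \eps \|_{\ell^1}} \,
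        e \big( \theta \, {\textstyle\sum_j \eps_j} \big) \, \chi(\eps \cdot y) \, \chi'(\eps \cdot t) .
  \end{align*}
  Then $P_f(\chi,\chi') = P_u(\chi') \int_0^1 e(-\theta) R(\theta,\chi,\chi') \, d\theta$.
  By \eqref{eq:Dissociate}, we have $\EE_\chi \int_0^1 R(\theta,\chi,\chi') \, d\theta = 1$ for every $\chi'$.
  Hence $\EE_\chi |P_f(\chi,\chi')| \leq |P_u(\chi')|$, and we average over $\chi'$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:Main}}

Each of the next two lemmas supplies one logarithm.
The first uses random sets of all dyadic densities,
as in the conflict resolution scheme of Koml\'os and Greenberg \cite{KG}.

\begin{lemma}\label{lem:Digits}
  Let $k \geq 4$ be a power of two.
  Then there are an integer $n \leq Ck$, a set $H \subset \Z_{3^n}$ with $|H| \leq 3^n / 10$,
  and bijections $y_1,\dots,y_k : \{ 0,1,2 \}^n \to \Z_{3^n}$ such that
  \[
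    \sum_{j=1}^k \eps_j \, y_j(\omega) \in H
    \qquad \text{for all } \omega \in \{ 0,1,2 \}^n \text{ and } \eps \in \CalE_k .
  \]
  Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
  For sets $J_0,\dots,J_{n-1} \subset \{ 1,\dots,k \}$, to be chosen below, put
  \[
    y_j(\omega) := \sum_{i=0}^{n-1} \bigl( 1 + \indicator_{J_i}(j) \bigr) \, \omega_i \, 3^i \bmod 3^n .
  \]
  If $i$ is the first index at which $\omega$ and $\omega'$ differ,
  then $y_j(\omega) \not\equiv y_j(\omega')$ modulo $3^{i+1}$.
  So $y_j$ is a bijection.
  For $\eps \in \CalE_k$ we have
  \[
    \sum_{j=1}^k \eps_j \, y_j(\omega)
    = \sum_{i=0}^{n-1} \Big( 1 + \sum_{j \in J_i} \eps_j \Big) \, \omega_i \, 3^i .
  \]
  This does not depend on $\omega_i$ if $\sum_{j \in J_i} \eps_j = -1$.
  Let $z(\eps)$ be the number of such indices $i$,
  and let $H$ be the set of all values of the last display, for all $\omega$ and $\eps$.
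  Then $|H| \leq 3^n \sum_{\eps \in \CalE_k} 3^{-z(\eps)}$.

  For each $W \in \{ 4,8,16,\dots,k \}$, we take $n_W := \lceil 34 \, W \ln (2ek/W) \rceil$
  of the sets $J_i$ at random, including every element independently with probability $1/W$.
  Writing $W = 2^{-l} k$ and summing over $l$ gives $n = \sum_W n_W \leq Ck$.

  Let $\eps \in \CalE_k$ have $w$ non-zero entries.
  Since $w \geq 3$, one of our values $W$ satisfies $W/2 < w \leq W$.
  The number of negative entries is $(w-1)/2 \geq W/4$.
  A random set with parameter $1/W$ therefore meets the support of $\eps$
  in exactly one index, and that index carries a negative entry, with probability at least
  $\frac{1}{4} (1 - \frac{1}{W})^{W-1} \geq \frac{1}{4e}$.
  Consequently,
  \[
    \EE \, 3^{-z(\eps)} \leq \Big( 1 - \frac{1}{6e} \Big)^{n_W} \leq e^{-n_W/17} \leq (2ek/W)^{-2W} .
  \]
  At most $\sum_{i \leq W} \binom{2k}{i} \leq (2ek/W)^W$ vectors $\eps$ belong to a given $W$.
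  Hence $\EE \sum_{\eps \in \CalE_k} 3^{-z(\eps)} \leq \sum_{W \geq 4} (2e)^{-W} < \frac{1}{10}$,
  and a suitable choice of the $J_i$ exists.
\end{proof}

The idea behind the second lemma is as follows.
Many progressions of logarithmic length avoid a random set $Y$, and hence avoid every $X \subset Y$.
A small set $X$ carries little information about $Y$.
So the progressions that avoid $X$ cannot all be nearly disjoint from $Y$.

\begin{lemma}\label{lem:Random}
  There is an absolute constant $\alpha > 0$ such that for every sufficiently large $M$
  there are an odd number $L \geq \alpha \ln M$ and sets $Y, \Delta \subset \Z_M$,
  with $\Delta \neq \varnothing$, having the following property.
  If $X \subset Y$ and $|X| \leq \alpha M$, then for at least half of all $v \in \Delta$
  there is $t \in \Z_M$ with
  \begin{equation}
    |T(t,v)| = L , \qquad T(t,v) \cap X = \varnothing , \qquad |T(t,v) \cap Y| \geq L/3 .
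    \label{eq:GoodProgression}
  \end{equation}
\end{lemma}

\begin{proof}
  Let $L$ be the largest odd number with $2^L \leq M^{1/10}$,
  and let $\Delta$ be the set of primes in $(\sqrt{M}, 2\sqrt{M}]$.
  For large $M$ we have $2^L \leq |\Delta| \leq 2 \sqrt{M}$ and $4L\sqrt{M} < M$.
  Thus every $T(t,v)$ with $v \in \Delta$ has $L$ elements.
  Also, $iv \equiv i'v' \pmod M$ is impossible for distinct $v, v' \in \Delta$ and $0 < |i|, |i'| < L$.
  So two progressions with distinct differences in $\Delta$ share at most one point.
  Let $Y$ contain each point of $\Z_M$ independently with probability $\frac{1}{2}$.

  \medskip\noindent
  \textbf{Step~1 (The progressions avoiding $Y$ are well spread):}
  Let $Z_v$ be the number of $t$ with $T(t,v) \cap Y = \varnothing$.
  It has mean $2^{-L} M$.
  Its variance is at most $2L \cdot 2^{-L} M$,
  since each progression meets fewer than $2L$ progressions with the same difference.
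  By Chebyshev's inequality, the estimate
  \begin{equation}
    Z_v \geq 2^{-L} M / 2 \qquad \text{for all } v \in \Delta
    \label{eq:Many}
  \end{equation}
  fails with probability at most $8 L 2^L |\Delta| / M = o(1)$.

  Let $D(x)$ count the pairs $(t,v) \in \Z_M \times \Delta$
  with $x \in T(t,v)$ and $T(t,v) \cap Y = \varnothing$.
  Separating equal and distinct differences, we find
  \[
    \EE \, D(x)^2 \leq |\Delta| L^2 2^{-L} + |\Delta|^2 L^2 2^{1-2L} \leq 3 \, (|\Delta| L 2^{-L})^2 .
  \]
  So, with probability at least $\frac{1}{2}$,
  \begin{equation}
    \sum_{x \in \Z_M} D(x)^2 \leq 6 M \, (|\Delta| L 2^{-L})^2 .
    \label{eq:Spread}
  \end{equation}

  \noindent
  \textbf{Step~2 (A union bound):}
  For a non-empty $\mathcal{F} \subset \Z_M \times \Delta$, define the probability vector
  \[
    w_{\mathcal{F}} := \frac{1}{L |\mathcal{F}|} \sum_{(t,v) \in \mathcal{F}} \indicator_{T(t,v)} .
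  \]
  Let $X \subset \Z_M$ with $|X| \leq \alpha M$, and let $\Delta' \subset \Delta$.
  Call $(X,\Delta')$ \emph{admissible} if there is a non-empty $\mathcal{F} \subset \Z_M \times \Delta'$
  whose progressions all avoid $X$ and which satisfies $\sum_x w_{\mathcal{F}}(x)^2 \leq 96/M$.
  This notion does not involve $Y$.
  For each admissible pair we fix one such family $\mathcal{F}(X,\Delta')$ \emph{before} drawing $Y$.
  By Hoeffding's inequality, the estimate
  \begin{equation}
    \sum_{x \in Y} w_{\mathcal{F}(X,\Delta')}(x) \geq \frac{1}{3}
    \label{eq:Heavy}
  \end{equation}
  fails with probability at most $e^{-M/1728}$.
  There are at most $(e/\alpha)^{\alpha M} \, 2^{2\sqrt{M}}$ pairs.
  If $\alpha$ is small and $M$ is large, we can thus fix $Y$ so that
  \eqref{eq:Many} and \eqref{eq:Spread} hold, and \eqref{eq:Heavy} holds for every admissible pair.

  \medskip\noindent
  \textbf{Step~3 (Completing the proof):}
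  Let $X \subset Y$ with $|X| \leq \alpha M$.
  Let $\Delta'$ be the set of $v \in \Delta$ for which no $t$ satisfies \eqref{eq:GoodProgression},
  and suppose that $|\Delta'| \geq |\Delta|/2$.
  Let $\mathcal{F}$ consist of all $(t,v) \in \Z_M \times \Delta'$ with $T(t,v) \cap Y = \varnothing$.
  These progressions avoid $X$, and $|\mathcal{F}| \geq |\Delta| 2^{-L} M / 4$ by \eqref{eq:Many}.
  Since $w_{\mathcal{F}} \leq D / (L |\mathcal{F}|)$, it follows from \eqref{eq:Spread}
  that $\sum_x w_{\mathcal{F}}(x)^2 \leq 96/M$.
  So $(X,\Delta')$ is admissible.
  By \eqref{eq:Heavy}, some progression of the family $\mathcal{F}(X,\Delta')$
  has at least $L/3$ points in $Y$.
  This progression avoids $X$ and has its difference in $\Delta'$,
  which contradicts the definition of $\Delta'$.
\end{proof}

\begin{proposition}\label{prop:Sharp}
  There are absolute constants $c_1, C_1 > 0$ such that for every sufficiently large power of two $k$
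  there are $2 \leq N \leq e^{C_1 k}$ and $\Gamma \subset \Z_N$ with the following property.
  For every $X \subset \Gamma$ with $|X| \leq c_1 N$ there is $f : \Z_N \to \R$ such that
  \[
    \| f \|_A \leq 1 , \qquad f|_X = 0 , \qquad
    \big| \{ x \in \Gamma \colon f(x) \geq \tfrac{1}{16} \} \big| \geq c_1 k^2 .
  \]
\end{proposition}

\begin{proof}
  Take $n$, $H$ and $y_1,\dots,y_k$ from Lemma~\ref{lem:Digits},
  and $L, Y, \Delta$ from Lemma~\ref{lem:Random} with $M := 2^k$.
  Put $N := 3^n M$, identify $\Z_N$ with $\Z_{3^n} \times \Z_M$, and let
  \[
    \Gamma := (\Z_{3^n} \setminus H) \times Y .
  \]
  Let $X \subset \Gamma$ with $|X| \leq \alpha N / 10$, and write $X_x := \{ t \colon (x,t) \in X \} \subset Y$.
  At most a tenth of all $x \in \Z_{3^n}$ have $|X_x| > \alpha M$.
  So at least four fifths of them satisfy both $x \notin H$ and $|X_x| \leq \alpha M$.
  Apply Lemma~\ref{lem:Random} to each of these and average over $\Delta$.
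  We obtain a single $v \in \Delta$ and a set $S \subset \Z_{3^n} \setminus H$
  with $|S| \geq \frac{2}{5} \, 3^n$ such that, for every $x \in S$,
  some $t(x)$ satisfies \eqref{eq:GoodProgression} with $X_x$ in place of $X$.

  Since each $y_j$ is a bijection, there is an $\omega$ such that $y_j(\omega) \in S$
  for at least $\frac{2}{5} k \geq 3$ indices $j$.
  The tuple $y$ formed by these values is masked by $H$.
  Apply Lemma~\ref{lem:Mask} to $y$, with $u := \tau_v$ and with the shift $t(x)$ attached to each entry $x$.
  The resulting $f$ has $\| f \|_A \leq 1$.
  On $\Gamma$, it vanishes outside the sets $\{ x \} \times T(t(x),v)$, where $x$ is an entry of $y$.
  In particular, it vanishes on $X$.
  By \eqref{eq:Tent} and \eqref{eq:GoodProgression}, each of these disjoint sets contains at least
  $L/3 - L/4$ points of $\Gamma$ at which $f \geq \frac{1}{16}$.
  Since $L \geq \alpha k \ln 2$, the claim follows.
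\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:Main}]
  Let $m$ be large, and let $k$ be the largest power of two with $e^{C_1 k} \leq m^{1/d}$.
  Then $k \gtrsim \ln m$.
  Take $N$ and $\Gamma$ from Proposition~\ref{prop:Sharp}.
  Let $1/h$ be the smallest multiple of $2N$ that is at least $(2m/c_1)^{1/d}$.
  Since $N \leq m^{1/d}$, we have $h \asymp m^{-1/d}$.
  Let $\Omega$ be the union of the cells in $Q$ whose label lies in $\Gamma$.

  Let $x_1,\dots,x_m \in \Omega$.
  The cells in $Q$ split into $h^{-d}/(2N)$ rows,
  so one row contains at most $2N m h^d \leq c_1 N$ of the points.
  Let $X \subset \Gamma$ be the set of labels of the occupied cells of this row.
  Take $f$ from Proposition~\ref{prop:Sharp}, and then $g$ from Lemma~\ref{lem:Transfer}.
  The function $g$ vanishes at $x_1,\dots,x_m$,
  and $g \geq \frac{1}{16}$ on the cores of at least $c_1 k^2$ cells of $\Omega$.
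  Therefore
  \[
    \frac{\| g \|_{L^p(\Omega)}}{\| g \|_{B^\sigma(\Omega)}}
    \gtrsim h^\sigma \, (k^2 h^d)^{1/p}
    \gtrsim (\ln m)^{2/p} \cdot m^{-1/p - \sigma/d} .
    \qedhere
  \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Fixed}}

We need a version of Proposition~\ref{prop:Sharp} in which the deleted set is very sparse.
The second step of its proof is the counting argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.

\begin{proposition}\label{prop:Sparse}
  There is an absolute constant $c_2 > 0$ such that for every sufficiently large $n$
  there are $2 \leq N \leq n^{3n}$ and $H \subset \Z_N$, with $|H| \leq e^{-c_2 n} N$,
  having the following property.
  If $H \subset X \subset \Z_N$ and $|X| \leq N/2$, then there is $f : \Z_N \to \R$ such that
  \[
    \| f \|_A \leq 1 , \qquad f|_{X \setminus H} = 0 , \qquad
    \big| \{ x \notin X \colon f(x) = \tfrac{1}{4} \} \big| \geq c_2 n^2 .
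  \]
\end{proposition}

\begin{proof}
  Put $k := \lfloor n / 10^4 \rfloor$.

  \medskip\noindent
  \textbf{Step~1 (Random tuples are masked):}
  Let $G = \Z_{q_1} \times \dots \times \Z_{q_n}$, where the $q_i$ are distinct odd primes.
  Let $B_i := \{ 0,\dots,(q_i-1)/2 \} \subset \Z_{q_i}$ and $S(x) := |\{ i \colon x_i \in B_i \}|$.
  The mean $s$ of $S$ on $G$ is at least $n/2$.
  By Hoeffding's inequality, the set
  \[
    H_G := \{ x \in G \colon |S(x) - s| > s/20 \}
  \]
  has density at most $2 e^{-n/800}$.
  Call $x, x' \in G$ equivalent if for every $i$ either $x_i = x_i'$ or $x_i, x_i' \in B_i$.
  The function $S$ is constant on each equivalence class,
  so a class is either contained in $H_G$ or disjoint from it.

  Let $K$ be a class disjoint from $H_G$, and let $Z \subset K$ with $|Z| \geq 2^{-k-1} |K|$.
  We claim that
  \begin{equation}
    \text{a uniformly random $y \in Z^k$ is masked by $H_G$ with probability} \geq 1 - 2^{-k-1} .
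    \label{eq:Claim}
  \end{equation}
  There is an index set $I$, with $|I| \leq 1.05 \, s$, such that on $K$ the coordinates $i \in I$
  range freely over $B_i$, while every other coordinate has a fixed value outside $B_i$.
  Let $\eps \in \CalE_k$.
  Since $\sum_j \eps_j = 1$, the point $\eps \cdot y$ has these same fixed coordinates whenever $y \in K^k$.
  Choose $a,b$ with $\eps_a = 1$ and $\eps_b = -1$, fix the other entries of $y$ in $K$,
  and let $y_a, y_b$ first be independent and uniform on $K$.

  The coordinates $i \in I$ of $\eps \cdot y$ are then independent.
  Each is a translate of the difference of two independent uniform elements of $B_i$.
  With $\beta := |B_i| \geq 2$, this difference takes the $2\beta - 1 = q_i$ distinct values $j$, $|j| < \beta$,
  with probabilities $(\beta - |j|)/\beta^2$.
  By the Cauchy--Schwarz inequality, any translate of it lies in $B_i$ with probability at most
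  \[
    \bigg( \beta \sum_{|j| < \beta} \frac{(\beta - |j|)^2}{\beta^4} \bigg)^{1/2}
    = \bigg( \frac{2\beta^2 + 1}{3 \beta^2} \bigg)^{1/2}
    \leq \frac{\sqrt{3}}{2} .
  \]
  So $S(\eps \cdot y)$ has mean at most $0.91 \, s$,
  whereas $\eps \cdot y \notin H_G$ requires $S(\eps \cdot y) \geq 0.95 \, s$.
  By Hoeffding's inequality, this has probability at most $e^{-n/1250} \leq e^{-8k}$.
  Drawing $y_a, y_b$ from $Z$ instead increases the probability by a factor of at most $4^{k+1}$.
  Since $|\CalE_k| \leq 3^k$ and $3^k 4^{k+1} e^{-8k} \leq 2^{-k-1}$, we obtain \eqref{eq:Claim}.

  \medskip\noindent
  \textbf{Step~2 (Finding a product set outside $X$):}
  Split the first $2n$ odd primes into two sets of size $n$, and let $G_1, G_2$ be the corresponding groups.
  Then $G_1 \times G_2 \cong \Z_N$, where $N \leq n^{3n}$ for large $n$.
  The set $H := (H_{G_1} \times G_2) \cup (G_1 \times H_{G_2})$ has density at most $4 e^{-n/800}$.

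  Let $X$ be as in the statement.
  The products of classes partition $G_1 \times G_2$,
  so $X$ has density at most $\frac{1}{2}$ in one such product $K_1 \times K_2$.
  Since $H \subset X$, each $K_i$ is disjoint from $H_{G_i}$.
  For $y \in K_1^k$, let
  \[
    Z(y) := \{ z \in K_2 \colon (y_j,z) \notin X \text{ for } j = 1,\dots,k \} .
  \]
  By Jensen's inequality, the average of $|Z(y)|/|K_2|$ over $y \in K_1^k$ is at least $2^{-k}$.
  By \eqref{eq:Claim}, the tuples that are not masked contribute at most $2^{-k-1}$ to this average.
  So there is a tuple $y$, masked by $H_{G_1}$, with $|Z(y)| \geq 2^{-k-1} |K_2|$.
  Using \eqref{eq:Claim} once more, we find $z \in Z(y)^k$ masked by $H_{G_2}$.

  Apply Lemma~\ref{lem:Mask} to $z$, with the constant function $1$ on the trivial group.
  This gives $u : G_2 \to \R$ with $\| u \|_A \leq 1$, which equals $\frac{1}{2}$ at $z_1,\dots,z_k$
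  and vanishes at all other points outside $H_{G_2}$.
  Now apply the lemma to $y$ and $u$, with all shifts equal to zero.
  The resulting $f$ equals $\frac{1}{4}$ at the $k^2$ points $(y_i,z_j) \notin X$,
  and it vanishes at all other points outside $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Fixed}]
  In this proof, implied constants may also depend on $\eta$.

  \medskip\noindent
  \textbf{Step~1 (Constructing $\gamma$):}
  For integers $\nu \geq \nu_0$, where $\nu_0 = \nu_0(\eta)$ is large, put
  \[
    h_\nu := 2^{-\nu} , \qquad
    \delta_\nu := \frac{1}{\ln \ln \nu} , \qquad
    n_\nu := \Big\lfloor \frac{\nu}{10 \ln \nu} \Big\rfloor .
  \]
  Let $N_\nu \leq 2^{\nu/2}$ and $H_\nu$ be given by Proposition~\ref{prop:Sparse} for $n = n_\nu$.
  We choose $\nu_0$ so large that $3 \delta_\nu \leq \eta$ and $\delta_\nu / h_\nu \geq 8 N_\nu$
  for all $\nu \geq \nu_0$, and $24 \sum_{\nu \geq \nu_0} e^{-c_2 n_\nu} \leq \frac{1}{64}$.

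  Let $E_\nu$ be the union of the intervals $h_\nu \cdot [j,j+1] \subset [\delta_\nu, 2\delta_\nu]$
  for which $j \bmod N_\nu$ lies in $H_\nu$.
  Define
  \[
    \gamma(t) := \sup_{\nu \geq \nu_0} \,
                 2 \delta_\nu \cdot \max \Big\{ 0, \ 1 - \frac{\operatorname{dist}(t,E_\nu)}{h_\nu} \Big\} .
  \]
  Since $\delta_\nu \to 0$, this is a uniform limit of finite maxima of continuous functions.
  So $\gamma$ is continuous, with values in $[0,\eta]$.
  We have $\gamma \geq 2 \delta_\nu$ on $E_\nu$.
  Moreover, $\gamma = 0$ outside $E := \bigcup_\nu E_\nu'$,
  where $E_\nu'$ is the $h_\nu$-neighborhood of $E_\nu$.

  By periodicity, $\vol(E_\nu) \leq 2 \delta_\nu e^{-c_2 n_\nu}$,
  and so $\vol(E_\nu') \leq 6 \delta_\nu e^{-c_2 n_\nu}$.
  Also, $E_{\nu'}' \subset [\delta_{\nu'}/2, 3 \delta_{\nu'}]$
  can meet $[\delta_\nu, 2\delta_\nu]$ only if $\delta_{\nu'} \leq 4 \delta_\nu$.
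  It follows that
  \begin{equation}
    \vol \bigl( E \cap [\delta_\nu, 2 \delta_\nu] \bigr) \leq \delta_\nu / 64
    \qquad \text{for all } \nu \geq \nu_0 .
    \label{eq:SmallHoles}
  \end{equation}

  \noindent
  \textbf{Step~2 (Choosing a row):}
  Let $m$ be large, and fix $m$ sampling points in $\Omega_\gamma$.
  Let $\nu \geq \nu_0$ be minimal with $(\delta_\nu / h_\nu)^d \geq 2^{d+3} m$.
  From now on we omit the index $\nu$ from $h, \delta, n, N$ and $H$.
  By minimality,
  \begin{equation}
    \nu \asymp \ln m , \qquad h \gtrsim \delta \, m^{-1/d} , \qquad n \gtrsim \frac{\ln m}{\ln \ln m} .
    \label{eq:Parameters}
  \end{equation}
  The interval $[\delta, 2\delta]$ contains at least $\delta/h - 2 \geq \delta/(2h)$
  grid intervals $h \cdot [j,j+1]$.
  From them we can form at least $\delta/(4Nh)$ disjoint blocks of $2N$ consecutive intervals.
  Consider all rows in $[\delta,2\delta]^d$ whose first coordinate runs through one of these blocks.
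  There are at least $\frac{\delta}{4Nh} (\frac{\delta}{2h})^{d-1} \geq 4m/N$ of them.
  On average, such a row therefore contains at most $N/4$ sampling points.

  Call a grid interval \emph{damaged} if $E$ covers more than a quarter of it,
  and call a cell damaged if its first coordinate runs through a damaged interval.
  By \eqref{eq:SmallHoles}, at most $\delta/(16h)$ grid intervals in $[\delta,2\delta]$ are damaged.
  So the average number of damaged cells in our rows is also at most $N/4$.
  We can thus fix a row in which at most $N/2$ cells are damaged or contain a sampling point.
  Let $X$ be the set of labels of these cells.
  Every cell of the row with label in $H$ is damaged, so that $H \subset X$.

  \medskip\noindent
  \textbf{Step~3 (Completing the proof):}
  Take $f$ from Proposition~\ref{prop:Sparse}, and then $g$ from Lemma~\ref{lem:Transfer}.
  On a cell of the row with label in $H$, we have $\gamma(x_1) \geq 2\delta > x_d$.
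  Such a cell is disjoint from $\Omega_\gamma$ and contains no sampling point.
  Hence every occupied cell of the row has its label in $X \setminus H$,
  and $g$ vanishes at all sampling points.

  On the other hand, $g = \frac{1}{4}$ on the cores of at least $c_2 n^2$ undamaged cells.
  On at least half of each such core we have $x_1 \notin E$, and thus $\gamma(x_1) = 0 < x_d$.
  Using \eqref{eq:Parameters} and $p \geq 2$, we conclude that
  \[
    \frac{\| g \|_{L^p(\Omega_\gamma)}}{\| g \|_{B^\sigma(\Omega_\gamma)}}
    \gtrsim h^\sigma (n^2 h^d)^{1/p}
    \gtrsim \frac{\delta^{\sigma + d/2}}{\ln \ln m} \cdot (\ln m)^{2/p} \cdot m^{-1/p - \sigma/d} .
  \]
  Since $\delta^{\sigma + d/2} \gtrsim 1/\ln \nu \gtrsim 1 / \ln \ln m$, this is the asserted lower bound.
  The last statement of the theorem follows by combining it with Theorem~\ref{thm:Main}.
\end{proof}

\appendix

\section{Postponed proof of Proposition~\ref{prop:Cube}}\label{sec:Appendix}

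The cutoff in Step~1 and the decomposition in Step~2 are taken from \cite[Section~2.1]{Voigtlaender}.
Put $\beta := 1 + 2\sigma/d$ and $Q_0 := [\frac{1}{4},\frac{3}{4}]^d$, and let $m \geq 16$.

\medskip\noindent
\textbf{Step~1 (A local estimate):}
We find at most $2m$ points of $Q$ such that every $f$ with $\| f \|_{B^\sigma(Q)} \leq 1$
that vanishes at these points satisfies
\begin{equation}
  \| f \|_{L^2(Q_0)}^2 \lesssim m^{-\beta} \ln m \cdot \ln \ln m .
  \label{eq:Local}
\end{equation}
The Fourier coefficients of $\Phi f$ on $Q$ are $c_k = \int F(\xi) \widehat{\Phi}(k - \xi) \, d\xi$.
By the decay of $\widehat{\Phi}$, they satisfy $\sum_{k \in \Z^d} (1+|k|)^\sigma |c_k| \lesssim 1$.
Let $n := \lfloor m^{1/d} \rfloor$, and sample first on the grid $\{ 0, \frac{1}{n},\dots,\frac{n-1}{n} \}^d$.
If $f$ vanishes there, the $c_k$ sum to zero over each residue class modulo $n$.
Each class contains at most one $k$ with $\| k \|_{\ell^\infty} < n/2$.
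So these coefficients have no larger $\ell^1$ norm than the remaining ones, and
\[
  \sum_{k \in \Z^d} (1 + |k|/n)^\sigma |c_k| \leq C_2 \, n^{-\sigma}
\]
with $C_2 = C_2(d,\sigma)$.
Let $g$ be the partial sum over $|k| \leq n \, m^{1/\sigma}$
of the Fourier series of $n^\sigma \Phi f / (2 C_2)$.
It differs from that function by at most $1/m$.

To each such $k$ assign the four functions $\pm \operatorname{Re} e_k$ and $\pm \operatorname{Im} e_k$.
List all of them as $a_i$, $i \geq 1$, with frequencies $k_i$, and put $a_0 := 0$.
The logarithm of their number is $\lesssim \ln m$.
Splitting the coefficients into real and imaginary parts gives $g = \sum_{i \geq 0} \lambda_i a_i$
for a probability vector $\lambda$ with
\[
  \sum_{i \geq 1} \lambda_i (1 + |k_i|/n)^\sigma \leq 1
  \qquad \text{and} \qquad
  \sum_{i \geq 1} \lambda_i^2 = \| g \|_{L^2(Q)}^2 .
\]
For $i \geq 1$, let $q_i := c \, n^{-d} (1 + |k_i|/n)^{-d-1}$,
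where $c = c(d) \in (0,1)$ is so small that $q_0 := 1 - \sum_{i \geq 1} q_i \geq \frac{1}{2}$.
Put $R := m \| g \|_{L^2(Q)}^2$.
From $\ln t \leq t^\sigma / \sigma$ and Jensen's inequality, we get
\[
  \KL(\lambda \| q)
  \leq \ln \frac{2}{c} + \frac{d+1}{\sigma} + \sum_{i \geq 1} \lambda_i \ln (1 + m \lambda_i)
  \leq \ln \frac{2}{c} + \frac{d+1}{\sigma} + \ln(1+R) .
\]
Add the $m$ points that Lemma~\ref{lem:Entropy} provides for the $a_i$, for $q$, and for Lebesgue measure.
If $f$ vanishes there as well, then $R \lesssim \ln m \cdot (1 + \ln (1+R))$.
This gives first $R \lesssim (\ln m)^2$ and then $R \lesssim \ln m \cdot \ln \ln m$, which proves \eqref{eq:Local}.

\medskip\noindent
\textbf{Step~2 (The upper bound):}
Up to a null set, $[0,1]$ is partitioned by the intervals $[2^{-j-1}, 2^{-j}]$, $j \geq 1$,
and their reflections about $\frac{1}{2}$.
Let $P$ run through the products of $d$ such intervals, and put $v_P := \vol(P)$.
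Then $\sum_P v_P^t < \infty$ for each $t > 0$.
The concentric double of $P$ lies in $Q$.
Hence there is an affine map $\Psi_P$, with diagonal linear part of norm at most one,
such that $\Psi_P(Q_0) = P$ and $\Psi_P(Q) \subset Q$.
A change of variables shows that $\| f \circ \Psi_P \|_{B^\sigma(Q)} \leq \| f \|_{B^\sigma(Q)}$;
see \cite[Lemma~2.3]{Voigtlaender}.

Let $m_P := \lfloor m \, v_P^{1/(2\beta)} \rfloor$.
If $m_P \geq 16$, apply Step~1 to $f \circ \Psi_P$, with $m_P$ in place of $m$.
Otherwise take no samples and use $|f| \leq 1$.
This requires $\lesssim m$ points in total.
If $f$ lies in the unit ball and vanishes at all of them, then in both cases
\[
  \| f \|_{L^2(P)}^2 \lesssim v_P^{1/2} \, m^{-\beta} \ln m \cdot \ln \ln m .
\]
Summing over $P$ proves the upper bound for $p = 2$.
For general $p$, add the nodes from Section~\ref{sub:UpperProof},
and combine \eqref{eq:Sup} with $\| f \|_{L^p} \leq \| f \|_{L^2}^{2/p} \| f \|_{L^\infty}^{1 - 2/p}$.

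\medskip\noindent
\textbf{Step~3 (Divergence):}
Fix an odd number $L$.
By Szemer\'edi's theorem \cite{Szemeredi}, there is $N \geq 2$ such that every subset of $\{ 0,\dots,N-1 \}$
with at least $N/2$ elements contains an arithmetic progression with $L$ distinct terms.
For $m \geq N^d$, let $1/h$ be the smallest multiple of $2N$ that is at least $(4m)^{1/d}$.
Then $1/h \leq 6 \, m^{1/d}$.
Given $m$ points of $Q$, some row in $Q$ contains at most $N/2$ of them.
So some progression $T(t,v) \subset \Z_N$ with $L$ elements avoids the labels of its occupied cells.
Lemma~\ref{lem:Transfer}, applied to $\tau_v(\bullet - t)$, together with \eqref{eq:Tent} gives
\[
  s_m \bigl( B^\sigma(Q); L^p(Q) \bigr) \gtrsim L^{1/p} \cdot m^{-1/p - \sigma/d}
  \qquad \text{for all } m \geq N^d .
\]
The implied constant does not depend on $L$, and $L$ was arbitrary.
\hfill$\square$

\end{document}
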